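# Pseudomonotone$_*$ maps and the number of inaccurate iterates in the analytic center cutting plane method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality problem (VIP) on a full-dimensional polytope, for an upper semicontinuous pseudomonotone$_*$ map with nonempty convex compact values. The analytic center cutting plane method is known to stop at a solution or to have a solution among its limit points. Under the same assumptions, we show that the number of iterates at distance at least $\varepsilon$ from the solution set has a finite bound common to all runs. We then consider maps satisfying a two-point inequality at a solution. They include Lipschitz strongly pseudomonotone maps, affine paramonotone maps and gradients of convex polynomials. For such a map only $O(\ln(1/\varepsilon))$ iterates have error above $\varepsilon$, with a constant depending on the problem. Moreover, an iterate with error at most $\varepsilon$ appears after a number of iterations polynomial in the dimension, the number of constraints, the constant of the inequality and the logarithm of the relative accuracy. The algorithm is not modified: all cuts are central and none is dropped.

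**Keywords:** Variational inequality; Pseudomonotone$_*$ map; Cutting plane method; Analytic center; Complexity.

**Mathematics Subject Classification:** 49J40; 47H04; 65K15.

# 1 Introduction

A cutting plane method for variational inequalities evaluates the map at a center of the current polytope and discards a half-space through that center. Goffin, Marcotte and Zhu [7] studied this method with approximate analytic centers, for single valued pseudomonotone$_+$ maps. The larger class of pseudomonotone$_*$ maps comes from [4] and, in the multivalued case, from [9]. Hadjisavvas and Schaible [10, Theorem 10 and Corollary 11] proved that for these maps, under weak continuity assumptions, an infinite run has at least one limit point that is a solution. Related algorithms for quasimonotone maps and for convex bodies are given in [14, 18].

The classical estimates for analytic center methods that keep all their cuts are polynomial in $1/\varepsilon$; see [6, 11, 15] for feasibility and minimization and [7, 16] for variational inequalities. Bounds polynomial in $\ln(1/\varepsilon)$ are known for other algorithms. Atkinson and Vaidya [2] prune constraints. Ellipsoid methods apply to strongly monotone maps [12] and, with extragradient or resolvent steps, to problems with a Minty solution [1, 17]. For strongly monotone maps, analytic centers have also been combined with quadratic cuts [5, 13]. We know of no published bound polynomial in $\ln(1/\varepsilon)$ for the algorithm of [7, 10] itself, even for strongly monotone affine maps.

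Our purpose is to count all the inaccurate iterates of that algorithm. Section 2 describes it and compares its centers at different iterations. In Section 3 we keep the assumptions of [10] and bound, uniformly over all runs, the number of iterates outside any neighborhood of the solution set. This bound is not explicit. An example shows that the *time* of the last such iterate has no uniform bound. In Section 4 we introduce balanced maps. For them we obtain a bound of the optimal order $\ln(1/\varepsilon)$, and a polynomial bound on the time of the first accurate iterate.

The following notation is used throughout. The set $K=\{x\in\mathbb R^n:Ax\le b\}$ is bounded and has nonempty interior, and $A$ has $m$ rows, all nonzero. The multivalued map $T$ has domain $D(T)\supseteq K$. The solution set of VIP is
$$S=\{z\in K:\ \exists z^*\in T(z)\ \ \forall y\in K,\ \langle z^*,y-z\rangle\ge0\}.$$
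We put $\hat T(x)=\mathbb R_{++}T(x)$ if $0\notin T(x)$. Otherwise $\hat T(x)$ is the normal cone at $x$ to the set $\{y:\exists y^*\in T(y),\ \langle y^*,y-x\rangle=0\}$.

**Definition 1** *Let $(x,x^*)$ and $(y,y^*)$ range over the graph of $T$. The map $T$ is:*

*(i) pseudomonotone, if $\langle x^*,y-x\rangle\ge0$ forces $\langle y^*,y-x\rangle\ge0$;*

*(ii) pseudomonotone$_*$ [9], if in addition $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$ forces $x^*\in\hat T(y)$ and $y^*\in\hat T(x)$;*

*(iii) paramonotone [3], if $\langle x^*-y^*,x-y\rangle\ge0$, with equality only when $x^*\in T(y)$ and $y^*\in T(x)$.*

Gradients of convex functions are paramonotone, and paramonotone maps are pseudomonotone$_*$. Every pseudomonotone$_*$ map has the cutting plane property [9, 10], which we write as
$$\langle x^*,x-z\rangle>0\qquad\text{for all } z\in S,\ x\in K\setminus S,\ x^*\in T(x).\tag{CPP}$$

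**Definition 2** *The map $T$ is upper sign-continuous if, for all $x\in D(T)$ and $v\in\mathbb R^n$, one has $\sup_{x^*\in T(x)}\langle x^*,v\rangle\ge0$ whenever $\inf_{y^*\in T(x+tv)}\langle y^*,v\rangle\ge0$ for all $t\in(0,1)$.*

# 2 The cutting plane algorithm and its centers

We describe constraints by their affine slack functions. Let $s_{-m},\dots,s_{-1}$ be the coordinates of $x\mapsto b-Ax$. The cuts will be $s_0,s_1,\dots$, and $I_k=\{-m,\dots,k-1\}$. Intervals of indices are intervals of integers.

Fix $\eta\in(0,1)$. A point $x_k$ is an approximate analytic center of the system $s_i\ge0$, $i\in I_k$, if all $s_i(x_k)$ are positive and there are numbers $w_i^k$ with
$$\sum_{i\in I_k}(w_i^k-1)^2\le\eta^2,\qquad \sum_{i\in I_k}w_i^k\Big(\frac{s_i(x)}{s_i(x_k)}-1\Big)=0\quad\forall x\in\mathbb R^n.\tag{1}$$
This is the definition of [7, 10], with dual variables $y_i=w_i^k/s_i(x_k)$. Note that $1-\eta\le w_i^k\le2$. The algorithm is the following.

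**1. Initialization.** Put $k=0$.

**2. Centering.** Select any $x_k$ as above.

**3. Stopping test.** If $x_k\in S$, stop.

**4. New cut.** Select any $x_k^*\in T(x_k)$ and put $s_k(x)=\langle x_k^*,x_k-x\rangle$. Increase $k$ by one and return to Step 2.

In Step 4 we have $x_k^*\ne0$, so the new system is strictly feasible. A *run* is any finite or infinite sequence produced in this way. Multiplying a cut by a positive number does not affect (1).

For $0\le j\le t$ put
$$\varphi_j(x)=-\sum_{i\in I_j}\ln s_i(x),\qquad Q_{j,t}(x)=\sum_{i=j}^{t-1}w_i^t\Big(\frac{s_i(x)}{s_i(x_t)}-1\Big),\qquad c_0=\frac{\eta^2}{1-\eta}.$$
Following the growth of $\varphi_k$ is the classical approach [6, 15]. We shall need to do so over arbitrary blocks of iterations, skipping some of the centers.

**Proposition 3** *In every run the following hold.*

*(i) If $j\le t$ and $s_i(x)>0$ for all $i\in I_j$, then $\varphi_j(x_t)\le\varphi_j(x)-Q_{j,t}(x)+c_0$.*

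*(ii) If $j\le k\le t$, then $Q_{j,t}(x_k)+Q_{j,k}(x_t)\le4$.*

*(iii) There is $\beta>1$, depending only on $\eta$, such that $s_i(x_{k+1})\ge s_i(x_k)/\beta$ for $i\in I_k$ and*
$$\sum_{i\in I_k}\Big(\frac{s_i(x_{k+1})}{s_i(x_k)}-1\Big)^2\le\beta^2.$$

*(iv) $Q_{0,t}(x)\le2m$ for all $x\in K$.*

*(v) Let $J\subseteq[j,t]$ contain $j$ and $t$, and let $i^+$ denote the first element of $J$ greater than $i$. Then*
$$\sum_{i=j}^{t-1}\ln\frac{s_i(x_t)}{s_i(x_{i^+})}\le-Q_{j,t}(x_j)+c_0|J|.$$

**Proof.** (i) For $u,w>0$ we have
$$\ln u\le wu-1-\ln w\le w(u-1)+(w-1)^2/w.$$
Take $u=s_i(x)/s_i(x_t)$ and $w=w_i^t$, sum over $i\in I_j$, and use (1).

(ii) For $i\in I_j$ put $u_i=s_i(x_k)/s_i(x_t)$, $w_i=w_i^t$ and $v_i=w_i^k$. By (1),
$$\begin{aligned}Q_{j,t}(x_k)+Q_{j,k}(x_t)&=-\sum_{i\in I_j}\big[w_i(u_i-1)+v_i(1/u_i-1)\big]\\&=\sum_{i\in I_j}(\sqrt{w_i}-\sqrt{v_i})^2-\sum_{i\in I_j}\big(\sqrt{w_iu_i}-\sqrt{v_i/u_i}\big)^2.\end{aligned}\tag{2}$$
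Since $|\sqrt w-1|\le|w-1|$, the first sum in the last line is at most $4\eta^2\le4$.

(iii) Take $j=k$ and $t=k+1$ in (2). The left side is $-w_k^{k+1}\ge-2$, so the last sum is at most $6$. Hence all $u_i$ and $1/u_i$ are bounded in terms of $\eta$. The bound on $\sum(1/u_i-1)^2$ now follows from
$$\sqrt{v_i}\,(1/u_i-1)=(\sqrt{w_i}-\sqrt{v_i})-u_i^{-1/2}\big(\sqrt{w_iu_i}-\sqrt{v_i/u_i}\big).$$

(iv) By (1), $Q_{0,t}(x)=\sum_{i<0}w_i^t\big(1-s_i(x)/s_i(x_t)\big)\le2m$.

(v) For consecutive elements $k<k'$ of $J$, part (i) gives $\varphi_k(x_{k'})\ge\varphi_k(x_k)-c_0$. Adding the terms of the cuts $i\in[k,k')$ and summing over all such pairs, we get
$$\varphi_t(x_t)\ge\varphi_j(x_j)-c_0(|J|-1)-\sum_{i=j}^{t-1}\ln s_i(x_{i^+}).\tag{3}$$
On the other hand, (i) gives $\varphi_t(x_t)\le\varphi_j(x_j)-Q_{j,t}(x_j)+c_0-\sum_{i=j}^{t-1}\ln s_i(x_t)$. ■

The next lemma is a variant of the determinant argument of [6, 15].

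**Lemma 4** *Let $g_1,\dots,g_N,d_1,\dots,d_N\in\mathbb R^n$ and $a,\bar a>0$. Suppose that $|\langle g_i,d_k\rangle|\le\bar a$ for all $i,k$, and $\sum_{i<k}\langle g_i,d_k\rangle^2\le a^2$ for all $k$. Then*
$$\sum_{k=1}^N\ln\Big(1+\frac{\langle g_k,d_k\rangle^2}{2a^2}\Big)\le n\ln\Big(1+\frac{N\bar a^2}{a^2}\Big).$$
*In particular, if $|\langle g_k,d_k\rangle|\ge c>0$ for all $k$, then $N$ is bounded in terms of $n,a,\bar a,c$.*

**Proof.** After projecting onto the span of the $g_i$, we may suppose that $G=\sum_ig_ig_i^T$ is positive definite. Put $\tau=a^2/(N\bar a^2)$ and $G_k=\tau G+\sum_{i<k}g_ig_i^T$. Then $\langle G_kd_k,d_k\rangle\le2a^2$, and the Cauchy–Schwarz inequality gives
$$\frac{\det G_{k+1}}{\det G_k}=1+\langle G_k^{-1}g_k,g_k\rangle\ge1+\frac{\langle g_k,d_k\rangle^2}{2a^2}.$$
Finally, $\det G_{N+1}/\det G_1\le(1+1/\tau)^n$. ■

We also need a familiar covering fact.

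**Lemma 5** *Suppose that each element of a finite set of integers is the last element of an interval assigned to it. Then some pairwise disjoint assigned intervals cover the set.*

**Proof.** Choose the interval of the largest element not yet covered, and repeat. ■

# 3 A uniform bound for pseudomonotone$_*$ maps

We begin with upper semicontinuous maps. The idea is to follow a run backwards from an inaccurate iterate. If most of the preceding steps are short, the cuts of each preceding block have a convex combination that is positive on $S$ and almost nonpositive at the centers of the block. In finite dimension this cannot happen for blocks starting arbitrarily near $S$.

**Theorem 6** *Let $T$ be upper semicontinuous on $K$, with nonempty convex compact values. Suppose that $T$ is pseudomonotone$_*$, or merely that (CPP) holds. Then for every $\varepsilon>0$ there is a number $N(\varepsilon)$ such that, in every run,*
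$$\#\{k:\operatorname{dist}(x_k,S)\ge\varepsilon\}\le N(\varepsilon).$$

**Proof.** The set $S$ is nonempty by the standard existence theorem (see [10, Theorem 9]). The graph of $T$ over $K$ is compact, and hence so is $S$. Scale each cut so that $\|\nabla s_i\|=1/\operatorname{diam}K$. Then $|s_i|\le1$ on $K$ for $i\ge0$. By (CPP) and compactness, for each integer $q\ge1$ there is $\omega_q>0$ such that, in every run,
$$\operatorname{dist}(x_i,S)\ge\varepsilon/q\ \Longrightarrow\ s_i(z)\ge\omega_q\quad\forall z\in S.\tag{4}$$

Let $\nu\ge2$ be an integer. Call $k$ *long* if $s_k(x_{k+1})>1/\nu$. Apply Lemma 4 to any finite set of long indices, with $g_k=\nabla s_k$ and $d_k=x_{k+1}-x_k$. We may take $\bar a=1$ and, by Proposition 3(iii), $a=\beta$. So every run has at most $N_\nu$ long indices, where $N_\nu$ depends only on $n,\eta,\nu$. Call $k$ *crowded* if at least half of the elements of some interval $[j,k]$, $0\le j\le k$, are long. By Lemma 5, a run has at most $2N_\nu$ crowded indices.

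Suppose that the theorem fails for $\varepsilon$. Then for each $\nu$ there are a run and an index $t$ such that $\operatorname{dist}(x_{t-1},S)\ge\varepsilon$ and $t-1$ is not crowded. We suppress their dependence on $\nu$. Put $\pi_i=1/s_i(x_t)$. For every nonempty interval $B=[j,t)$ with $j\ge0$, Proposition 3(v) with $J=[j,t]$ gives
$$\frac{|B|}2\ln\nu\le\sum_{i\in B}\ln\frac1{s_i(x_{i+1})}\le\sum_{i\in B}(\ln\pi_i+2+2\pi_i)+2c_0|B|.$$
Consequently
$$\sum_{i\in B}\pi_i\ge F_\nu|B|,\qquad\text{where } F_\nu=\tfrac16(\ln\nu-4-4c_0)\to\infty.\tag{5}$$

Fix $q$. If $\operatorname{dist}(x_i,S)\ge\varepsilon/q$ for all $i\in[0,t)$, then (4), (5) and Proposition 3(iv) give, for $z\in S$,
$$2m\ge Q_{0,t}(z)\ge\big((1-\eta)\omega_qF_\nu-2\big)t.$$
This is false for large $\nu$. For such $\nu$, let $j_q$ be the last index below $t$ with $\operatorname{dist}(x_{j_q},S)<\varepsilon/q$. Then $j_q\le\dots\le j_1<t-1$. Define
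$$p_q=x_{j_q},\qquad B_q=(j_q,t),\qquad \ell_q=\frac{\sum_{i\in B_q}w_i^t\pi_is_i}{\sum_{i\in B_q}w_i^t\pi_i}.$$

Let $r\le q$, and apply Proposition 3(ii) with $j=j_q$ and $k=j_r$. Each term of $Q_{j,k}(x_t)$ is at least $-2$, and $s_{j_q}(p_r)\ge0$. Therefore
$$\sum_{i\in B_q}w_i^t\pi_is_i(p_r)\le4+2|B_q|+2(|B_q|+1)\le10|B_q|,$$
and (5) yields $\ell_q(p_r)\le10/((1-\eta)F_\nu)$.

For a lower bound, let $z\in S$ and $i\in B_q$. If $i\le j_r$, then $s_i(p_r)\ge0$. If $i>j_r$, then $s_i(p_r)\ge-1\ge-s_i(z)/\omega_r$ by (4). Thus $\ell_q(p_r)\ge-\ell_q(z)/\omega_r$. Also $\ell_q(z)\ge\omega_q$.

The affine functions $\ell_q$ are bounded by $1$ on $K$. Along a diagonal subsequence $\nu\to\infty$, we therefore have $p_q\to\bar p_q$ and $\ell_q\to\bar\ell_q$ for every $q$. The limits satisfy $\operatorname{dist}(\bar p_q,S)\le\varepsilon/q$ and
$$\bar\ell_q(z)>0,\qquad-\frac1{\omega_r}\le\frac{\bar\ell_q(\bar p_r)}{\bar\ell_q(z)}\le0\qquad(z\in S,\ r\le q).\tag{6}$$

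Let $z$ be the limit of a subsequence of $\{\bar p_q\}$. Then $z\in S$, and $z$ lies in the affine hull $V$ of all the $\bar p_q$. Choose $q_0$ such that $\bar p_1,\dots,\bar p_{q_0}$ affinely span $V$. By (6), the affine functions $\bar\ell_q/\bar\ell_q(z)$, $q\ge q_0$, are uniformly bounded at these points. Hence they have a common Lipschitz constant on $V$. But the $q$-th function equals $1$ at $z$ and is nonpositive at $\bar p_q$. This contradicts the choice of $z$. ■

Upper sign-continuous maps are handled by the reduction used in [10, Corollary 11].

**Corollary 7** *Let $T$ be pseudomonotone$_*$ and upper sign-continuous, with nonempty convex compact values on $\operatorname{int}D(T)$, and let $K\subseteq\operatorname{int}D(T)$. Then the conclusion of Theorem 6 holds.*

**Proof.** Restrict $T$ to an open convex set between $K$ and $\operatorname{int}D(T)$. By [8, Theorem 3.7], an upper sign-continuous pseudomonotone map with nonempty convex compact values on such a set is equivalent to an upper semicontinuous map $T'$ with nonempty convex compact values. Equivalence means that $T$ and $T'$ have the same zeros and that $\mathbb R_{++}T(x)=\mathbb R_{++}T'(x)$ at all other points. So the two maps have the same solution set and the same runs, and $T'$ inherits (CPP). Apply Theorem 6 to $T'$. ■

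In particular, $\operatorname{dist}(x_k,S)\to0$ in every infinite run. This convergence need not be uniform over runs, which is why we count iterates.

**Example 8** Let $K=[-1,1]^2$, given by its four facets, and let $T(x)=x$. Suppose that $x_0,\dots,x_{k-1}$ are nonzero points of the second axis. The cuts then involve only the second coordinate, so the exact analytic center has the form $(0,\bar u)$. Its dual variables show that $(0,u)$ is an approximate center for all $u$ near $\bar u$. Thus the run can stay on the axis, avoiding the solution $0$, as long as we wish. The same dual variables show that $(\eta/\sqrt2,\bar u)$ is an approximate center. Hence for every $k$ some run has $\operatorname{dist}(x_k,S)\ge\eta/\sqrt2$.

# 4 Logarithmic bounds for balanced maps

Fix $z\in S$. We measure the error of a pair $(x,x^*)$ in the graph of $T$ by
$$\sigma(x,x^*)=\langle x^*,x-z\rangle,$$
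and write $\sigma(x)$ when $T$ is single valued. If $T$ is the subdifferential of a convex function $\Phi$, then $\Phi(x)-\Phi(z)\le\sigma(x,x^*)$.

**Definition 9** *Let $\gamma\ge1$ and $\theta\in[0,1]$. The map $T$ is $(\gamma,\theta)$-balanced at $z$ if, on its graph over $K\setminus S$, the function $\sigma$ is positive, has a finite upper bound $\bar\sigma$, and satisfies*
$$|\langle x^*,y-z\rangle|\le\gamma\max\big\{\sigma(y,y^*),\ \sigma(x,x^*)^{1-\theta}\sigma(y,y^*)^\theta\big\}$$
*for any two pairs $(x,x^*)$ and $(y,y^*)$.*

Every $(\gamma,\theta)$-balanced map is $(\gamma,0)$-balanced.

**Proposition 10** *The map $T$ is $(\gamma,\theta)$-balanced at $z$ in each of the following cases.*

*(i) $T$ is single valued and $L$-Lipschitz on $K$, and strongly pseudomonotone with modulus $\mu>0$; that is, $\langle T(x),y-x\rangle\ge0$ implies $\langle T(y),y-x\rangle\ge\mu\|y-x\|^2$. Here $\gamma=1+2L/\mu$ and $\theta=1/2$.*

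*(ii) $T$ is affine and paramonotone, with linear part $M$. Here $\theta=1/2$ and $\gamma$ depends only on $M$. If $M$ is symmetric, one may take $\gamma=2$.*

*(iii) $T=\nabla\Phi$, where $\Phi$ is a polynomial of degree at most $d$, $d\ge1$, that is convex on $\mathbb R^n$. Here $\theta=1/d$ and $\gamma$ depends only on $d$.*

*(iv) For some $L,\mu>0$, one has $\|x^*\|\le L$ and $\langle x^*,x-z\rangle\ge\mu\|x-z\|$ for all $x\in K$, $x^*\in T(x)$. Here $\gamma=L/\mu$ and $\theta=1$.*

**Proof.** In all cases $\sigma$ is bounded. It is positive outside $S$, directly in (i) and (iv), and by (CPP) in (ii) and (iii). Put $u=x-z$ and $v=y-z$.

(i) We have $\sigma(x)\ge\mu\|u\|^2$ and $\sigma(y)\ge\mu\|v\|^2$. Hence
$$0\le\langle T(z),v\rangle\le(1+L/\mu)\sigma(y),\qquad|\langle T(x)-T(z),v\rangle|\le(L/\mu)\sqrt{\sigma(x)\sigma(y)}.$$

(ii) By paramonotonicity, both $M$ and $M^T$ vanish on the kernel of the positive semidefinite matrix $M+M^T$. Passing to the quotient by this kernel gives the well-known estimate
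$$|\langle Mu,v\rangle|\le\kappa\sqrt{\langle Mu,u\rangle\langle Mv,v\rangle}$$
for some $\kappa$, with $\kappa=1$ if $M$ is symmetric. Both terms in $\sigma(y)=\langle T(z),v\rangle+\langle Mv,v\rangle$ are nonnegative, and likewise for $\sigma(x)$. So $\gamma=1+\kappa$ works.

(iii) The polynomial $\psi(u)=\Phi(z+u)-\Phi(z)-\langle T(z),u\rangle$ is convex and nonnegative, and $\psi(0)=0$. Convexity gives $\sigma(y)\ge\langle T(z),v\rangle+\psi(v)$, where both terms are nonnegative, and likewise $\sigma(x)\ge\psi(u)$.

For arbitrary $u,v\in\mathbb R^n$, the polynomial $(\xi,\zeta)\mapsto\psi(\xi u+\zeta v)$ lies between $0$ and $\max\{\psi(u),\psi(v)\}$ on the standard triangle. Similarly, $0\le\psi(\xi v)\le\psi(v)$ for $\xi\in[0,1]$. By equivalence of norms on polynomials of degree at most $d$ in one or two variables, there is $\Gamma=\Gamma(d)\ge1$ such that
$$|\langle\nabla\psi(u),v\rangle|\le\Gamma\max\{\psi(u),\psi(v)\},\qquad\psi(\xi v)\le\Gamma\xi^d\psi(v)\quad(\xi\ge1).$$
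Apply the first inequality to $\xi v$, with $\xi=\max\{1,(\sigma(x)/\sigma(y))^{1/d}\}$. This gives $\xi|\langle\nabla\psi(u),v\rangle|\le\Gamma^2\max\{\sigma(x),\sigma(y)\}$. Since $T(x)=T(z)+\nabla\psi(u)$, we may take $\gamma=1+\Gamma^2$.

(iv) We have $|\langle x^*,v\rangle|\le L\|v\|\le(L/\mu)\sigma(y,y^*)$. ■

For iterates outside $S$, write $\sigma_i=\sigma(x_i,x_i^*)=s_i(z)$ and $f_i=s_i/\sigma_i$. If $T$ is balanced, then any two such indices $i,k$, in either order, satisfy
$$|f_i(x_k)-1|\le\gamma\max\Big\{\frac{\sigma_k}{\sigma_i},\Big(\frac{\sigma_k}{\sigma_i}\Big)^\theta\Big\},\qquad|s_i(x_k)-\sigma_i|\le\gamma\max\{\sigma_i,\sigma_k\}.\tag{7}$$
These inequalities let us carry out the argument of Section 3 at every scale of the error. No continuity of $T$ is needed.

**Theorem 11** *Let $T$ be $(\gamma,\theta)$-balanced at $z$, with $\theta>0$. There is a constant $C$, depending only on $n,m,\eta,\gamma,\theta$, such that in every run*
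$$\#\{k:\sigma_k>\varepsilon\}\le C\Big(1+\ln\frac{\bar\sigma}\varepsilon\Big)\qquad\text{for all }\varepsilon\in(0,\bar\sigma].$$

**Proof.** Fix $H$ such that $x_0,\dots,x_H\notin S$. It suffices to count the indices $k<H$, with a bound independent of $H$. Put
$$R=(2\gamma)^{1/\theta},\qquad\bar q=\lfloor(9+8\gamma)^{n+1}\rfloor+1,\qquad\lambda=\frac1{2\bar q+4}.$$
By (7),
$$\sigma_k\le\sigma_i/R\ \Longrightarrow\ |f_i(x_k)-1|\le\tfrac12.\tag{8}$$
A number $c\in(0,1/(2R))$ will be fixed in Step 2. Constants in $O(\cdot)$ depend only on $n,m,\eta,\gamma,\theta$, and not on $c$.

Call $k<H$ *short* if
$$s_k(x_{k+1})\le c\max\{\sigma_k,\sigma_{k+1}\}\quad\text{and}\quad|s_{k+1}(x_k)|\le c\max\{\sigma_k,\sigma_{k+1}\},$$
and *long* otherwise. By (8), the second inequality excludes $\sigma_{k+1}>R\sigma_k$. So every short index satisfies
$$\sigma_{k+1}\le R\sigma_k,\qquad f_k(x_{k+1})\le cR.\tag{9}$$

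*Step 1: long indices at one scale.* Let $h>0$, and consider the long indices $k$ with $h/R<\max\{\sigma_k,\sigma_{k+1}\}\le h$. For each of them put $d_k=x_{k+1}-x_k$. Choose $i(k)\in\{k,k+1\}$ so that $g_k=\nabla s_{i(k)}/h$ satisfies $|\langle g_k,d_k\rangle|>c/R$.

For any two of these indices, (7) gives $|\langle g_{k'},d_k\rangle|\le2\gamma$ and $s_{i(k')}(x_k)\le2\gamma h$. Among the values $i(k')$ with $k'<k$, each element of $I_k$ occurs at most twice, and $k$ occurs at most once. Hence Proposition 3(iii) gives
$$\sum_{k'<k}\langle g_{k'},d_k\rangle^2\le8\gamma^2\beta^2+4\gamma^2.$$
By Lemma 4, there are at most $N_0=N_0(c,n,\eta,\gamma,\theta)$ such indices.

*Step 2: short indices at one scale.* Let $h>0$, and put $h_q=hR^{-q}$ and $\alpha_i=\min\{1,(h/\sigma_i)^\theta\}$. For an interval $B\subseteq[0,H)$ define
$$W(B)=\sum_{i\in B}\alpha_i,\qquad Z(B)=\#\{i\in B:\ i\text{ is short and }\sigma_i\le h\}.$$
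Call $B$ *admissible* if $\sigma_i>h_{\bar q}$ for all $i\in B$. We claim that, for $c$ sufficiently small in terms of $n,m,\eta,\gamma,\theta$,
$$\begin{gathered}\text{every short }k\text{ with }h/R<\sigma_k\le h\text{ is the last element}\\\text{of an admissible interval }B\text{ with }Z(B)\le\lambda W(B).\end{gathered}\tag{10}$$

Let $\mathcal J=\{k\le H:\sigma_k\le Rh\}$. Call $i$ *near* if $\sigma_i\le R^2h$, and *far* otherwise. From (7) and (8) we get two facts.

(a) If $i$ is near, then $\alpha_i\ge R^{-2}$. If also $\sigma_i>h_{\bar q}$, then $f_i(x_k)=O(1)$ for $k\in\mathcal J$.

(b) If $i$ is far and $k\in\mathcal J$, then $|f_i(x_k)-1|\le\min\{1/2,\gamma R\alpha_i\}$. Hence, for $k,k'\in\mathcal J$, the numbers $\ln f_i(x_k)$, $1/f_i(x_k)-1$ and $f_i(x_{k'})/f_i(x_k)-1$ are $O(\alpha_i)$.

Suppose that (10) fails at the index $t-1$. Both $t-1$ and $t$ belong to $\mathcal J$, by (9). Put $\pi_i=1/f_i(x_t)$, and let $\Pi(B)$ be the sum of $\pi_i$ over the near indices of $B$.

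Let $B$ be any admissible interval ending at $t-1$. Then $W(B)\ge1$ and $Z(B)>\lambda W(B)$. Let $j$ be the first element of $B\cap\mathcal J$, and apply Proposition 3(v) with $J=\mathcal J\cap[j,t]$. Since $|J|=O(W(B))$ by (a), we obtain
$$\sum_{i=j}^{t-1}\ln\frac1{f_i(x_{i^+})}\le\sum_{i=j}^{t-1}\Big[\ln\pi_i+w_i^t\big(1-\pi_if_i(x_j)\big)\Big]+O(W(B)).$$
Every index counted by $Z(B)$ lies in $[j,t)$. By (9), it satisfies $i^+=i+1$ and $f_i(x_{i^+})\le cR$. By (a) and (b), the left side is therefore at least $Z(B)\ln(1/(cR))-O(W(B))$, and the right side is at most $O(\Pi(B)+W(B))$. It follows that
$$\Pi(B)\ge F\,W(B),\tag{11}$$
where $F$ depends only on $c,n,m,\eta,\gamma,\theta$, and $F\to\infty$ as $c\to0$.

If $[0,t)$ were admissible, then Proposition 3(iv), (a), (b) and (11) would give
$$2m\ge Q_{0,t}(z)=\sum_{i=0}^{t-1}w_i^t(\pi_i-1)\ge\big((1-\eta)F-O(1)\big)W([0,t)).$$
This is impossible for small $c$. So for each $q=1,\dots,\bar q$ there is a last index $j_q<t$ with $\sigma_{j_q}\le h_q$. The interval $B_q=(j_q,t)$ is admissible and contains the near index $t-1$. Put
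$$p_q=x_{j_q},\qquad\ell_q=\frac{\sum_{i\in B_q,\ i\text{ near}}w_i^t\pi_if_i}{\sum_{i\in B_q,\ i\text{ near}}w_i^t\pi_i}.$$

Let $r\le q$, and apply Proposition 3(ii) with $j=j_q$ and $k=j_r\in\mathcal J$. In both sums the term of a far index is $O(\alpha_i)$, by (b). Every near term of $Q_{j,k}(x_t)$ is at least $-2$, and so is the term $i=j_q$ of $Q_{j,t}(p_r)$. By (a), $B_q$ has $O(W(B_q))$ near indices. Hence
$$\sum_{i\in B_q,\ i\text{ near}}w_i^t\pi_if_i(p_r)\le O(W(B_q)).$$
By (11), $\ell_q(p_r)\le O(1/F)$, which is at most $1/4$ for small $c$. Moreover, for $i\in B_q$ we have $f_i(p_r)\ge0$ if $i\le j_r$. If $i>j_r$, then $\sigma_i>\sigma_{j_r}$, so $f_i(p_r)\ge1-\gamma$ by (7).

If instead $r>q$, then $\sigma_{j_r}\le h_q/R<\sigma_i/R$ for all $i\in B_q$, and (8) applies. Altogether,
$$1-\gamma\le\ell_q(p_r)\le\tfrac14\quad(r\le q),\qquad\tfrac12\le\ell_q(p_r)\le\tfrac32\quad(r>q).$$

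Consider the $\bar q$ vectors $(\ell_q(p_1),\dots,\ell_q(p_{\bar q}))$. Since the $\ell_q$ are affine, these vectors lie in a subspace of dimension at most $n+1$. In the maximum norm they have norm at most $1+\gamma$. The vectors with indices $q<q'$ differ by at least $1/4$ in coordinate $q'$. Comparing volumes of balls of radius $1/8$ in this subspace gives $\bar q\le(9+8\gamma)^{n+1}$, a contradiction. This proves (10), and $c$ is now fixed.

*Step 3: summation over the scales.* By (10) and Lemma 5, the number of short indices with $h/R<\sigma_k\le h$ is at most
$$\lambda\sum_{i<H,\ \sigma_i>hR^{-\bar q}}\min\{1,(h/\sigma_i)^\theta\}.$$
Sum this over $h=\bar\sigma R^{-l}$, $0\le l<P$. For a fixed $i$, at most $\bar q$ of these values of $h$ lie in $[\sigma_i,R^{\bar q}\sigma_i)$. The values $h<\sigma_i$ contribute at most $1/(1-R^{-\theta})\le2$ in total. So each $i$ contributes at most $\lambda(\bar q+2)=1/2$.

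Let $U(P)=\#\{i<H:\sigma_i>\bar\sigma R^{-P}\}$. Adding the long indices from Step 1, we obtain
$$U(P)\le N_0P+\tfrac12U(P+\bar q).$$
Since $U\le H$, iterating this inequality gives
$$U(P)\le N_0\sum_{r\ge0}2^{-r}(P+r\bar q)=2N_0(P+\bar q).$$
Taking $P=\lceil\log_R(\bar\sigma/\varepsilon)\rceil$ completes the proof. ■

**Corollary 12** *Under the assumptions of Theorem 11, the $k$-th largest error of any run is at most $\bar\sigma e^{1-k/C}$. In particular, the smallest error found decreases geometrically. In cases (i) and (iv) of Proposition 10, the sums $\sum_k\|x_k-z\|$ have a finite bound common to all runs.*

**Proof.** In Theorem 11, let $\varepsilon$ increase to the $k$-th largest error. For the last assertion, use $\mu\|x_k-z\|^2\le\sigma_k$ in case (i) and $\mu\|x_k-z\|\le\sigma_k$ in case (iv). ■

The order $\ln(1/\varepsilon)$ cannot be improved. Indeed, for $T\equiv1$ on $[0,1]$ every run is infinite, and Proposition 3(iii) gives $\sigma_k=x_k\ge\beta^{-k}x_0$.

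The constant $C$ obtained above grows very rapidly with $n$. For the first accurate iterate we can make the dependence polynomial, at the cost of a second logarithm. The case $\theta=0$ is now allowed.

**Theorem 13** *Let $T$ be $(\gamma,0)$-balanced at $z$, let $\varepsilon\in(0,\bar\sigma]$, and put $\Lambda=\ln(4n\gamma\bar\sigma/\varepsilon)$. There is a constant $C_\eta$, depending only on $\eta$, such that every run has an index*
$$k\le C_\eta\big(m\Lambda+n\gamma^2\Lambda^2\big)$$
*with $x_k\in S$ or $\sigma_k\le\varepsilon$.*

**Proof.** Suppose that $x_k\notin S$ and $\sigma_k>\varepsilon$ for all $k\le H$, where $H\ge m\Lambda$. We bound $H$.

Put $\tau=\varepsilon/(2\gamma\bar\sigma)$ and $y=z+\tau(x_0-z)$. For $i<0$ we have $s_i(y)\ge\tau s_i(x_0)$. For $0\le i<H$, (7) gives $s_i(y)\ge\sigma_i-\tau\gamma\bar\sigma\ge\sigma_i/2$. By Proposition 3(i),
$$\varphi_H(x_H)\le\varphi_H(y)+c_0\le\varphi_0(x_0)+m\Lambda+c_0-\sum_{i=0}^{H-1}\ln(\sigma_i/2).$$
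Put $\rho_i=f_i(x_{i+1})$. Comparison with (3), for $J=[0,H]$, yields
$$\sum_{i=0}^{H-1}\ln(1/\rho_i)\le m\Lambda+(2c_0+\ln2)H.$$
So the geometric mean of the $\rho_i$ is at least $\rho=e^{-2-2c_0}$.

Divide the indices $k<H$ into groups according to $h/2<\sigma_k\le h$, where $h=2^{-l}\bar\sigma>\varepsilon$ and $l=0,1,\dots$. There are at most $2\Lambda$ groups. In each group apply Lemma 4 to $g_k=\nabla s_k/h$ and $d_k=x_{k+1}-x_k$. By (7) and Proposition 3(iii), we may take $a=2\gamma\beta$ and $\bar a=2\gamma\bar\sigma/\varepsilon$. Since $|\langle g_k,d_k\rangle|\ge\rho_k/2$, summing over the groups gives
$$\sum_{k=0}^{H-1}\ln\Big(1+\frac{\rho_k^2}{32\gamma^2\beta^2}\Big)\le2n\Lambda\ln\Big(1+\frac{H\bar\sigma^2}{\varepsilon^2}\Big)\le2n\Lambda(\ln H+2\Lambda).$$
Each term on the left is an increasing convex function of $\ln\rho_k$. By Jensen's inequality, the left side is at least $H\rho^2/(64\gamma^2\beta^2)$. Thus
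$$H\le E(\ln H+2\Lambda),\qquad\text{where } E=128\beta^2\rho^{-2}n\gamma^2\Lambda.$$
Using $\ln H\le H/(2E)+\ln(2E)$, we get $H\le2E(\ln(2E)+2\Lambda)$. Finally, $\ln(2E)\le\ln(256\beta^2\rho^{-2})+3\Lambda$ and $\Lambda\ge1$, which gives the asserted bound. ■

For convex quadratic programs, Proposition 10(ii) gives $\gamma=2$. The bound of Theorem 13 is then $O(m\Lambda+n\Lambda^2)$, whatever the rank or the conditioning of the Hessian.
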